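\documentclass[11pt]{article}
\usepackage{natbib,amssymb,amsmath,amsthm}
\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Lemma}{{\bf Lemma}}
\newtheorem*{keywords}{\bf Keywords}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{{\rm KL}}
\newcommand{\LR}{{\rm LR}}
\newcommand{\dist}{{\rm dist}}

\title{The Exact Limit of Predictive Prior Design\\ in Regular Asymptotic Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a regular $d$-dimensional model, the average generalization loss of Bayesian prediction exceeds the entropy by about $d/(2n)$. The choice among smooth priors, which is the target of cross validation and WAIC, changes this value in the order $1/n^2$. Classical theorems on superefficiency say that the constant $d$ can be lowered only on a null set of true parameters. We determine the exact limit, which lies far beyond the order $1/n^2$.

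Three results are proved. First, for $\eps_n\downarrow0$, the value $(d-\eps_n)/(2n)$ can be attained at almost every true parameter for all large $n$ if and only if $\sum_n\psi_d(\eps_n)/n<\infty$. Here $\psi_1(\eps)=\sqrt{\eps/\log(1/\eps)}$, $\psi_2(\eps)=\eps\log(1/\eps)/\log\log(1/\eps)$, and $\psi_d(\eps)=\eps$ for $d\ge3$. If the series converges, explicit priors that tend uniformly to any given smooth prior attain the value. If it diverges, no method attains it on a set of positive measure. The same test decides by how much an estimator can beat the Cram\'er--Rao bound almost everywhere. Second, no fixed prior bounded away from zero and infinity attains a logarithmic margin on a set of positive measure. Third, if improvement is required at every true parameter, then $1/n^2$ is the exact order.
\end{abstract}

\begin{keywords}
Prior design, Generalization loss, Cross validation, Superefficiency, Integral test
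\end{keywords}

\section{Introduction}

Predictive prior design, as posed by \citet{W15}, is the problem of choosing a prior so that the average generalization loss at the unknown true distribution is as small as possible. For regular models, Watanabe showed that a change of smooth prior moves this loss by $\mathcal M/n^2$, where $\mathcal M$ is an explicit differential expression in the log prior. He also showed that cross validation (CV) and the widely applicable information criterion (WAIC) of \citet{W10} estimate $\mathcal M$ consistently; see also \citet{W23}. For a true distribution in the model, the expansion of the loss goes back to \citet{Hartigan} and \citet{Komaki}, who used it to find priors that dominate other priors.

The expression $\mathcal M$ is linear in the Hessian of the log prior, so it has no lower bound at any fixed true parameter. Thus the theory compares priors but does not tell how much prior design can achieve. This leaves three problems.

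The first is the size of the largest possible gain. The leading term of the excess loss is $d/(2n)$. By the theorem of \citet{LeCam} and \citet{Bahadur}, and by its counterparts for logarithmic loss \citep{Rissanen,BH}, the constant $d$ can be lowered only on a null set; \citet{Vovk} reviews this history. Superefficiency at all points is known in nonparametric problems \citep{BLZ}. In parametric problems, a gain that is uniform on an open set is confined to the second order \citep{Bickel,Levit}. One might therefore expect that nothing beyond $1/n^2$ is available at a typical parameter. We show that the loss can be lowered by $1/(n\log^3n)$ at almost every parameter, and we find a necessary and sufficient condition on the gain. The condition takes different forms in dimension one, dimension two, and higher dimensions.

The second problem is whether the prior has to be redesigned as the sample grows, as happens when a hyperparameter is selected anew. We show that it has to be, at least among priors bounded away from zero and infinity, however rough they are.

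The third problem is what remains if no true parameter may be excluded. We show that the gain can then be any multiple of $1/n^2$, but cannot be of larger order.

For prediction, the necessity of $\sum\eps_n/n<\infty$ is what the coding argument of \citet{Rissanen} and \citet{BH} gives, and we claim no novelty for it. To our knowledge, its sufficiency for $d\ge3$ and both directions of the test for $d=1,2$ are new. Several ideas in the proofs are borrowed. Our priors are periodic relatives of the superharmonic and Green function priors of \citet{Stein} and \citet{Komaki}. The dimension enters through capacity, as in \citet{Brown} and in the theory of perforated domains \citep{RT}. Band-limited functions that are negative outside a ball are familiar from the Beurling--Selberg minorants, and the same sign condition appears in \citet{CE}. The converse combines the van Trees argument \citep{GL} with a sampling inequality of Bernstein type.

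Sections 2 and 3 give the definitions and the results, and Section 4 gives examples. Section 5 proves four lemmas, from which Section 6 derives the theorems. Sections 7 and 8 discuss the results and conclude.

\section{Basic Definitions in Bayesian Statistical Learning}

Let $p(x|w)$, $w\in W\subset\RR^d$, be probability densities with respect to a $\sigma$-finite measure. The sample $X^n=(X_1,\dots,X_n)$ is drawn independently from $p_w=p(\cdot|w)$, and $\EE_w$ is its expectation. A prior $\varphi$ need not be normalized. Its posterior average is $\EE_\varphi[\;]$ and its predictive distribution is $p(x|X^n)=\EE_\varphi[p(x|w')]$. The two criteria are
\begin{align*}
{\rm CV}(\varphi)&=-\frac1n\sum_{i=1}^n\log p(X_i|X^n\setminus X_i),\\
{\rm WAIC}(\varphi)&=\frac1n\sum_{i=1}^n\bigl\{-\log p(X_i|X^n)+{\rm Var}_\varphi[\log p(X_i|w')]\bigr\}.
\end{align*}

A {\it predictor} is any probability density $\hat p_n(x|X^n)$ that depends measurably on the sample. This includes Bayesian prediction with any data-dependent prior. Its average generalization loss minus the entropy of $p_w$ is
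\[
R_n(w)=\EE_w[\KL(p_w\|\hat p_n)],
\]
where $\KL$ is the Kullback--Leibler divergence. For the predictive distribution of $\varphi$ we write $R_n(\varphi,w)$.

Let $J(w)$ be the Fisher information matrix. The {\it gain} of a predictor and the gain of an estimator $T_n$ are respectively
\begin{equation}
\Gamma_n(w)=d-2nR_n(w),\qquad
\Gamma_n(w)=d-n\,\EE_w[(T_n-w)^TJ(w)(T_n-w)].
\end{equation}
A sequence of predictors or estimators {\it has margin $(\eps_n)$ at $w$} if $\Gamma_n(w)\ge\eps_n$ for all $n\ge n_0(w)$.

Under the regularity conditions of \citet[Theorem 1]{W15}, a smooth positive prior satisfies, at each $w\in W$,
\begin{equation}\label{eq:W}
\begin{split}
R_n(\varphi,w)&=R_n(1,w)+\mathcal M(\varphi,w)/n^2+o(1/n^2),\\
\mathcal M(\varphi,w)&=\tfrac12(\nabla\log\varphi)^TJ^{-1}\nabla\log\varphi
+{\rm tr}(J^{-1}\nabla^2\log\varphi)+b\cdot\nabla\log\varphi .
\end{split}
\end{equation}
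The vector field $b(w)$ depends only on the model and is bounded under the conditions below. We use eq.(\ref{eq:W}) only in Theorem 3 (i).

\section{Main Results}

\subsection{Definitions and Conditions}

\noindent{\bf Regularity Conditions.}\\
(1) ({\bf Parameter Set}) $W$ is a bounded open convex set.\\
(2) ({\bf Smoothness}) For some $r_0>0$, the densities are positive and three times continuously differentiable in the parameter on the closed $r_0$-neighborhood of $\overline W$. Moreover $\sup_{w\in\overline W}\EE_w[e^{r_0\Lambda_w(X_1)}]<\infty$, where
\[
\Lambda_w(x)=\sup_{|w'-w|\le r_0}\ \max_{j=1,2,3}\|\nabla^j\log p(x|w')\|.
\]
(3) ({\bf Identifiability}) On $\overline W$, the map $w\mapsto p_w$ is one-to-one, $J(w)$ is positive definite, and $\KL(p_w\|p_{w'})$ is bounded.
\vskip3mm
A prior is called {\it smooth} if it is positive and $C^\infty$ near $\overline W$. The Lebesgue measure of a set $E$ is $|E|$.
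\vskip3mm
\noindent{\bf Definition.} For small $\eps>0$, let
\[
\psi_1(\eps)=\sqrt{\frac{\eps}{\log(1/\eps)}},\qquad
\psi_2(\eps)=\frac{\eps\log(1/\eps)}{\log\log(1/\eps)},\qquad
\psi_d(\eps)=\eps\quad(d\ge3).
\]
Near zero, $\psi_d$ is increasing, $\psi_d(\eps)/\eps$ is nonincreasing, and $\psi_d(\eps)\le\sqrt\eps$. Finitely many initial terms of a series are always ignored.

\subsection{Main Theorems}

\begin{Theorem}
Assume (1), (2), and (3). Let $\eps_n>0$ be a nonincreasing sequence that tends to zero. The following statements are equivalent.
\begin{itemize}
\item[(a)] $\displaystyle\sum_n\frac{\psi_d(\eps_n)}{n}<\infty$.
\item[(b)] For every smooth prior $\varphi_0$ there are nonrandom smooth priors $\varphi_n$, with $\sup_W|\varphi_n/\varphi_0-1|\to0$, whose predictive distributions and posterior means both have margin $(\eps_n)$ at almost every $w\in W$.
\item[(c)] Some sequence of predictors, or some sequence of estimators, has margin $(\eps_n)$ on a set of positive measure.
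\end{itemize}
\end{Theorem}

\noindent We note three consequences. The second and third use Lemma 2 below.\\
(1) For $\eps_n=(\log n)^{-\alpha}(\log\log n)^{-\beta}$, the borderline is as follows.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Dimension & Critical $\alpha$ & Attainable at the critical $\alpha$ if and only if\\
\hline
$d=1$ & $2$ & $\beta>1$\\
$d=2$ & $1$ & $\beta>2$\\
$d\ge3$ & $1$ & $\beta>1$\\
\hline
\end{tabular}
\end{center}
(2) Take any family of priors whose logarithms have a common Lipschitz constant. Select the hyperparameter by CV, by WAIC, by the marginal likelihood, or by an oracle who knows $w$. In each case $\Gamma_n(w)=O(n^{-1/3})$. Hence the priors in (b) with $\eps_n=(\log n)^{-3}$ eventually have a smaller average generalization loss than each of these choices, at almost every $w$.\\
(3) The priors in (b) satisfy $\Gamma_n(w)\to0$ uniformly on compact subsets of $W$. Unlike Hodges's estimator, they lose nothing in the leading order anywhere.

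\begin{Theorem}
Assume (1), (2), and (3). Let $\varphi$ be a measurable prior density that does not depend on $n$ and is bounded away from zero and infinity. For every $\beta>0$, its predictive distributions have margin $((\log n)^{-\beta})$ only on a null set. The same holds for its posterior means.
\end{Theorem}

\begin{Theorem}
Assume (1), (2), and (3), and let $\varphi_0$ be a smooth prior.
\begin{itemize}
\item[(i)] Suppose that eq.(\ref{eq:W}) holds for smooth priors. For every $M>0$ there are nonrandom priors $\varphi_n$ such that, at every $w\in W$,
$R_n(\varphi_n,w)\le R_n(\varphi_0,w)-M/n^2$ for all large $n$.
\item[(ii)] No sequence of predictors satisfies $n^2\{R_n(\varphi_0,w)-R_n(w)\}\to\infty$ at every point of a nonempty open set.
\end{itemize}
\end{Theorem}

\section{Examples}

\subsection{Normal Distribution}

A margin short of the optimal one can already be obtained by minimizing CV or WAIC over a grid. Let $p_w={\cal N}(w,I_d)$ on $\RR^d$. For $4^k\le n<4^{k+1}$, put $\eps=k^{-3}$ and $\ell=2^{-k-1}\eps^{-1/2}$, and define $\lambda$ by $\lambda/(n+\lambda)=\eps$. The candidate priors are ${\cal N}(z,I_d/\lambda)$ with hyperparameter $z\in\ell\ZZ^d$.

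The posterior mean is $\bar w=\bar X-\eps(\bar X-z)$, and the $i$th leave-one-out residual is
\[
\frac{(n+\lambda)(X_i-\bar X)+\lambda(\bar X-z)}{n-1+\lambda}.
\]
Hence CV is an increasing function of $|\bar X-z|$. So is WAIC, which depends on $z$ only through $\sum_i|X_i-\bar w|^2$. Both select the grid point nearest to $\bar X$.

Suppose that $w$ is farther than $2^{-k}\log k$ from the boundaries of the cells of nearest points. Let $z_0$ be its nearest grid point and let $Z=\sqrt n(\bar X-w)$. If $|Z|\le\log k$, then $z_0$ is selected. In all cases $\sqrt n|\bar w-w|\le|Z|+\sqrt d$. Since $n\ell^2\le1/\eps$,
\[
n\EE_w|\bar w-w|^2\le d(1-\eps)^2+n\eps^2|w-z_0|^2+o(\eps)\le d-\tfrac74d\eps+o(\eps).
\]
Also $R_n(w)=\frac12\EE_w|\bar w-w|^2+O(n^{-2})$. The excluded parameters fill a fraction $O(k^{-3/2}\log k)$ of each unit cube, which is summable in $k$. By the Borel--Cantelli lemma, this predictor has margin $((\log n)^{-3})$ at almost every $w$.

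\subsection{Exponential Families and Linear Regression}

The regularity conditions hold for a minimal exponential family when $W$ satisfies (1) and $\overline W$ lies in the interior of the natural parameter space. Indeed, $\Lambda_w$ grows at most linearly in the sufficient statistic. They also hold for linear regression with nondegenerate normal inputs and normal noise, where $\Lambda_w(x,y)\le C(1+|x|^2+y^2)$. For example, the margin $(\log n)^{-3/2}$ is attainable almost everywhere for a normal distribution with unknown mean and variance. It is not attainable on any set of positive measure for the Bernoulli model.

\section{Basic Lemmas}

The letters $c$ and $C$ denote positive constants that may change from line to line, and $B(x,r)$ is a ball. Let $Z\sim{\cal N}(0,I_d)$ have density $\gamma$. Put $P_tf(x)=\EE f(x+\sqrt tZ)$ and $P=P_1$.

When $x=\theta+Z$ is observed, the estimator $x+v(x)$ of $\theta$ has mean squared error $d+D_v(\theta)$, where
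\[
D_v(\theta)=\EE[2Z\cdot v(\theta+Z)+|v(\theta+Z)|^2].
\]
For bounded $v$ this equals $2\,{\rm div}Pv+P|v|^2$. We write $D_\nu$ for the posterior mean under a prior $\nu$, which has $v=\nabla m/m$ with $m=P\nu$. If $\nu$ has a density bounded away from zero and infinity, integration by parts gives the formula of \citet{Stein},
\begin{equation}\label{eq:stein}
D_\nu=P[\,2\Delta m/m-|\nabla m|^2/m^2\,].
\end{equation}

The first two lemmas reduce a regular model to this problem. Fix $A\ge2$ and $b_0>1$. For $w\in W$, put $\tau=(\log n)^A/\sqrt n$ and $U=B(w,\tau)$. Let $w_*\in W$ satisfy $|w_*-w|\le n^{-2/5}$, and put $\Theta=\sqrt nJ(w_*)^{1/2}$. The notation $\tilde O$ ignores powers of $\log n$. All error terms depend only on the model, $A$, and $b_0$.

By condition (2), the score has mean zero and $J=-\EE_w\nabla^2\log p$ is Lipschitz. By (2), (3), and compactness, the Hellinger distance between $p_w$ and $p_{w'}$ is comparable to $|w-w'|$. Let $\LR(w')=\prod_ip(X_i|w')/p(X_i|w)$ and
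\[
\xi_n=(nJ(w))^{-1/2}\sum_{i=1}^n\nabla\log p(X_i|w).
\]
By Taylor's formula and Bernstein's inequality, outside an event of probability $O(n^{-3})$ we have $|\xi_n|\le\log n$ and, uniformly in $w'\in U$,
\begin{equation}\label{eq:lan}
\log\LR(w')=\theta\cdot\xi_n-\tfrac12|\theta|^2+\tilde O(n^{-2/5}),\qquad\theta=\Theta(w'-w).
\end{equation}

\begin{Lemma}
Let $U\subset W$. Let a prior density, which may depend on the sample, be at most $b_0$ on $W$ and at least $1/b_0$ on $U$. Restricting it to $U$ changes $R_n(w)$ and the mean squared error of the posterior mean by $O(n^{-3})$.
\end{Lemma}
\noindent(Proof of Lemma 1)
Take an $n^{-d-10}$-net $\{w_j\}$ of $W\setminus U$ with polynomially many points, and let ${\cal A}=\{\max_j\LR(w_j)\le1\}$. Both error probabilities of the test $\{\LR(w_j)>1\}$ are at most $\EE_w\sqrt{\LR(w_j)}\le e^{-c\log^4n}$. Hence ${\cal A}^c$ has probability $O(n^{-3})$ under $w$. Comparison with the nearest $w_j$ in total variation shows that ${\cal A}$ has probability $O(n^{-d-9})$ under each $w'\in W\setminus U$. Therefore
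\[
\EE_w\Bigl[1_{\cal A}\int_{W\setminus U}\LR(w')dw'\Bigr]=O(n^{-d-9}).
\]
When eq.(\ref{eq:lan}) holds, $\LR\ge1/2$ on $B(w,1/n)$. By Markov's inequality, the posterior mass $q$ of $W\setminus U$ is thus $O(n^{-6})$ outside an event of probability $O(n^{-3})$. On the exceptional event both losses are bounded, by conditions (1) and (3) and the convexity of $\KL$.

Off that event the posterior mean moves by $O(q)$. Write the predictive distribution as $(1-q)\hat p_U+q\hat p'$, where $\hat p_U$ belongs to the restricted prior. Its loss exceeds that of $\hat p_U$ by at most $-\log(1-q)$. It falls below that of $\hat p_U$ by at most
\[
\int p_w\log(1+q\hat p'/\hat p_U)\le\sqrt q\int p_w\sqrt{\hat p'/\hat p_U}\le C\sqrt q,
\]
by the Cauchy--Schwarz inequality and $p_w/\hat p_U\le e^{\tau\Lambda_w}$. (Q.E.D.)

\begin{Lemma}
Let $\mu$ be a prior on $W$ and $\nu$ a nonrandom prior on $\RR^d$. Assume one of the following.
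\begin{itemize}
\item[(i)] $\mu$ is a probability measure on $U\cap W$, and $\nu$ is its image under $\Theta$.
\item[(ii)] $U\subset W$, both priors have densities in $[1/b_0,b_0]$, and $\log\{\mu(w')/\nu(\Theta w')\}$ is $b_0$-Lipschitz on $U$. Here $\mu$ may depend on the sample.
\end{itemize}
Then the predictive distribution and the posterior mean of $\mu$ both satisfy
\[
\Gamma_n(w)=-D_\nu(\Theta w)+O(n^{-1/3}).
\]
\end{Lemma}
\noindent(Proof of Lemma 2)
In case (ii), restrict $\mu$ to $U$ by Lemma 1, and restrict $\nu$ to $\Theta U$. The second restriction changes $D_\nu(\Theta w)$ by $O(1/n)$. Indeed, when $|Z|\le\log n$, the removed posterior mass and first moment are $O(e^{-c\log^4n})$. The event $|Z|>\log n$ contributes $O(1/n)$, since both errors are at most $|Z|+\tilde O(1)$.

Now in both cases let $\delta(z)$ be the posterior mean under $\nu$ given $\Theta w+z$, minus $\Theta w$. Let $\bar w$ be the posterior mean under $\mu$. By eq.(\ref{eq:lan}),
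\[
\Theta(\bar w-w)=\delta(\xi_n)+\tilde O(n^{-2/5})
\]
outside an event of probability $O(n^{-3})$, and both vectors are always $\tilde O(1)$. The derivatives of $\delta$ are cumulants of a distribution whose support has diameter $\tilde O(1)$. So the third derivatives of $|\delta|^2$ are $\tilde O(1)$, and Lindeberg's replacement argument gives $\EE|\delta(\xi_n)|^2=\EE|\delta(Z)|^2+\tilde O(n^{-1/2})$. This proves the claim for the posterior mean.

Let $y(x)=\log\{p(x|X^n)/p(x|w)\}$. Then $|y|\le\tau\Lambda_w$, $\int p_we^y=1$, and
\[
y=(\bar w-w)\cdot\nabla\log p(x|w)+O(\tau^2(\Lambda_w+\Lambda_w^2)).
\]
Hence the divergence of the predictive distribution is
\[
\int p_w(e^y-1-y)=\tfrac12(\bar w-w)^TJ(w)(\bar w-w)+O(\tau^3),
\]
which proves the claim for prediction. (Q.E.D.)

\vskip3mm
\noindent{\bf Definition.} For small $\eps>0$, let
\[
a=a(\eps)=\begin{cases}\sqrt\eps&(d=1),\\ 1/\log(1/\eps)&(d=2),\\ 1/e&(d\ge3),\end{cases}
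\qquad K=K(\eps)=\sqrt{\log(1/a)}\ge1 .
\]
Thus $e^{-K^2}=a$, and $\psi_d(\eps)$ is a constant multiple of $\eps/(aK^d)$. We write $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$ and $f_K(x)=K^df(Kx)$. Fix a real even Schwartz function $\chi$ with $\hat\chi=1$ on $|\xi|\le1/2$ and $\hat\chi=0$ on $|\xi|\ge1$. In the next two lemmas, all constants and the required smallness of $\eps$ and $\eta$ depend only on $d$.

\begin{Lemma}
Let $\eps,\eta>0$ be sufficiently small, and let $a/\eps\le L^d\le2^da/\eps$. There is a real trigonometric polynomial $h$ with $|h|\le C\eta\le1/2$ such that the prior $\nu=1+h$ satisfies
\[
D_\nu(\theta)\le-2^{-d}\eta\eps\qquad\mbox{whenever }\ \dist(\theta,L\ZZ^d)\ge C/K .
\]
\end{Lemma}
\noindent(Proof of Lemma 3)
Let $\sigma(x)\propto\chi(x/4)^2$ and $\omega(x)\propto(1+|x|)^{-d-1}$ be probability densities, and put $g=2\sigma-\sigma*\omega$. Then $\hat g(0)=1$, $|\hat g|\le3$, and $\hat g=0$ on $|\xi|\ge1/2$. Since $\sigma*\omega$ is comparable to $\omega$ and $\sigma$ decays rapidly, $|g|\le C\omega$ everywhere and $g\le-c\omega$ outside a ball. Therefore
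\begin{equation}\label{eq:neg}
g_K(x)\le-cK^{-1}\omega(x)\qquad(|x|\ge C/K).
\end{equation}
With $\xi$ running over the nonzero points of $(2\pi/L)\ZZ^d$, define
\begin{equation}\label{eq:h}
h(x)=-\frac{\eta a}{L^d}\sum_{\xi}\hat g(\xi/K)\,\frac{e^{|\xi|^2}}{|\xi|^2}\,e^{i\xi\cdot x}.
\end{equation}
Only the terms with $|\xi|\le K/2$ occur, and for them $e^{|\xi|^2}\le a^{-1/4}$.

The sum $L^{-d}\sum_{|\xi|\le1}|\xi|^{-2}$ is $O(L)$, $O(\log L)$, or $O(1)$ for $d=1$, $d=2$, or $d\ge3$. In each case it is $O(1/a)$. The terms with $|\xi|>1$ contribute at most $C\eta a^{3/4}K^d$ to $h$. Hence $|h|\le C\eta$, and $m=1+Ph$ lies in $[1/2,3/2]$. Similarly $L^{-d}\sum_{|\xi|\le K}|\xi|^{-1}\le CK^2$ in each case, so
\[
|\nabla m|\le C\eta a^{7/8}K^2\le C\eta a^{3/4}.
\]

Let $\tilde g$ be the convolution of $g_K$ with the function whose Fourier transform is $e^{|\xi|^2/2}\hat\chi(\xi/K)$. Each Schwartz seminorm of that function is at most $CK^Ca^{-1/2}$. Thus
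\[
P\tilde g=g_K,\qquad|\tilde g|\le Ca^{-2/3}\omega .
\]
Comparison of Fourier coefficients gives
\[
\Delta m=\eta a\Bigl\{\sum_{z\in L\ZZ^d}\tilde g(\cdot-z)-L^{-d}\Bigr\}.
\]
For each lattice point $z$,
\begin{align*}
P\Bigl[\frac{\tilde g(\cdot-z)}{m}\Bigr](\theta)
&\le\frac{g_K(\theta-z)}{m(\theta)}+4\|\nabla m\|_\infty\EE\bigl[|Z|\,|\tilde g(\theta-z+Z)|\bigr]\\
&\le\frac{g_K(\theta-z)}{m(\theta)}+C\eta a^{1/12}\omega(\theta-z).
\end{align*}
Since $Ka^{1/12}$ is bounded, eq.(\ref{eq:neg}) shows that this is negative when $|\theta-z|\ge C/K$ and $\eta$ is small. By eq.(\ref{eq:stein}), at every $\theta$ in the statement,
\[
D_\nu(\theta)\le-2\eta aL^{-d}P[1/m](\theta)\le-\eta aL^{-d}\le-2^{-d}\eta\eps .
\]
(Q.E.D.)

\vskip3mm
The next lemma shows that every estimator needs exceptional regions of the same width and total volume.

\begin{Lemma}
There is $c_0\in(0,1]$ with the following property. Let $\eps$ be sufficiently small and let $E\subset\RR^d$ be nonempty and compact. Suppose that $D_v\le-\eps$ on $E$ for some $v$. Put $\rho(x)=\dist(x,E)$ and $r=c_0/K(\eps)$. Then
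\[
\psi_d(\eps)\,|E|\le C\,{\cal I},\qquad\mbox{where}\quad{\cal I}=\int_{\rho\le2r}(\rho/r)^2dx .
\]
\end{Lemma}
\noindent(Proof of Lemma 4)
{\it The case $d\ge3$.} Take $c_0=1$, so that $r=1$. Let $f=\min\{1,(2-\rho)_+\}$, and let $\vartheta(y)$ be a measurable choice of a point of $E$ nearest to $y$. Put
\[
e(x,y)=f(y)^2\{\nabla\gamma(x-y)-\nabla\gamma(x-\vartheta(y))\}-2f(y)\nabla f(y)\gamma(x-y).
\]
This differs from $-f(y)^2\nabla\gamma(x-\vartheta(y))$ by the gradient in $y$ of a compactly supported function. Also $\EE|v(\theta+Z)|^2\le4d$ on $E$, which justifies Fubini's theorem. Hence
\begin{align*}
-\eps|E|&\ge\int f(y)^2D_v(\vartheta(y))dy\\
&=\iint\bigl\{2e(x,y)\cdot v(x)+f(y)^2\gamma(x-\vartheta(y))|v(x)|^2\bigr\}dy\,dx\\
&\ge-\int_{\rho(y)<2}\int\frac{|e(x,y)|^2}{f(y)^2\gamma(x-\vartheta(y))}dx\,dy
\ \ge\ -C\int_{\rho<2}(\rho^2+|\nabla f|^2).
\end{align*}
Since $|\nabla f|\le\rho$ almost everywhere, the lemma follows for $d\ge3$.

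\vskip2mm\noindent
{\it The case $d\le2$. Step 1: truncation.} Let $M=C\sqrt{\log(1/\eps)}$ and replace $v$ by $v1_{|v|\le M}$. The quantity $2Z\cdot v+|v|^2$ is always at least $-|Z|^2$, and it is nonnegative when $|v|>M\ge2|Z|$. So the replacement raises $D_v$ by at most $\EE[|Z|^2;|Z|>M/2]\le\eps/2$. For the new $v$, put $u=D_v+\eps/2$. Then $u$ is smooth, $u\le0$ on $E$, and $|u|\le CM^2\le C/a$.

\vskip2mm\noindent
{\it Step 2: a weight.} Let $z_1,\dots,z_N$ be a maximal $1$-separated subset of $\{\rho=r\}$, and let $s(x)=\min_i|x-z_i|$. The balls $B(z_i,r/2)$ have disjoint interiors and lie in $\{r/2\le\rho\le2r\}$, so
\begin{equation}\label{eq:N}
Nr^d\le C{\cal I}.
\end{equation}
Define $\pi=f^2$, where
\[
f=\frac{F(s)}{(1+(\rho-r)_+)^3},\qquad
F(s)=\begin{cases}\min\{1,a(1+s)\}&(d=1),\\ \min\{1,4a\log(e+s)\}&(d=2).\end{cases}
\]
In both cases $F(s)=1$ for $s^d\ge\eps^{-1/2}$, and direct integration gives $\int F'(|x|)^2dx\le Ca$. On $\{\rho>r\}$ we have $s\le\rho-r+1$, hence $f+|\nabla f|\le Ca(1+s)^{-2}$. Since $\sqrt\eps\le a$, these facts give
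\begin{equation}\label{eq:weight}
\int|\nabla f|^2\le CNa,\qquad\int_{\rho>r}\pi|u|\le CNa,\qquad\eps|E|\le\eps\int\pi+CNa .
\end{equation}
The weight is integrable, is at most $1$, and satisfies $\pi(x)\le(1+|x-y|)^8\pi(y)$. With $\omega(x)=(1+|x|)^{-11}$, it follows that
\begin{equation}\label{eq:moderate}
\omega*\pi\le C\pi,\qquad\omega_K*\pi\le C\pi,\qquad P\pi\ge c\pi .
\end{equation}
None of these constants depends on $c_0$.

\vskip2mm\noindent
{\it Step 3: the van Trees argument.} Put $V=\int\pi|v|^2$. By integration by parts and $|Pv|^2\le P|v|^2$,
\[
\int\pi D_v=\int\pi P|v|^2-4\int f\nabla f\cdot Pv\ \ge\ \frac12\int\pi P|v|^2-8\int|\nabla f|^2 .
\]
Write $u=2u_+-|u|$ and use eqs.(\ref{eq:weight}) and (\ref{eq:moderate}). We obtain
\begin{equation}\label{eq:vt}
\int\pi|u|+cV+\frac\eps2\int\pi\ \le\ 2\int_{\rho\le r}\pi u_++CNa .
\end{equation}

\vskip2mm\noindent
{\it Step 4: narrow gaps of $E$.} Let $\zeta=\gamma-\chi_{4K}*\gamma$. Then
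\[
u=\chi_{4K}*u+2\,{\rm div}(\zeta*v)+\zeta*|v|^2 .
\]
The transform $\hat\zeta(\xi)=\{1-\hat\chi(\xi/(4K))\}e^{-|\xi|^2/2}$ vanishes for $|\xi|\le2K$. So each Schwartz seminorm of $\zeta$ is $O(e^{-K^2})=O(a)$.

If $\rho(x)\le r\le1/K$, apply the mean value theorem between $x$ and a nearest point of $E$, where $u\le0$. This gives
\[
u_+(x)\le C\rho(x)\bigl\{K\,(\omega_K*|u|)(x)+a\,(\omega*(|v|+|v|^2))(x)\bigr\}.
\]
We also have $\rho\cdot(\omega*|v|)\le\rho^2+C\,\omega*|v|^2$. Therefore eq.(\ref{eq:moderate}) yields
\[
\int_{\rho\le r}\pi u_+\le Cc_0\int\pi|u|+Ca(V+{\cal I}).
\]
Choose $c_0$ small, and then $\eps$ so small that $a$ is small. The terms $\int\pi|u|$ and $V$ are absorbed by the left side of eq.(\ref{eq:vt}). By eqs.(\ref{eq:weight}) and (\ref{eq:N}),
\[
\eps|E|\le Ca(N+{\cal I})\le CaK^d{\cal I},
\]
which is the assertion. (Q.E.D.)

\section{Proofs of Theorems}

In Theorem 1, (b) clearly implies (c). We prove the other two implications.

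\subsection{Proof of Theorem 1, Design of Priors}

Assume (a) and put $e'_k=\max\{\eps_{4^k},k^{-4}\}$. By Cauchy condensation, $\sum_k\psi_d(e'_k)<\infty$. Choose $\eta_k\to0$ so slowly that $e_k=2^{d+1}e_k'/\eta_k\to0$ and $\sum_k\psi_d(e_k')/\eta_k<\infty$. Then $\sum_k\psi_d(e_k)<\infty$.

For large $k$, tile $\RR^d$ by cubes of side $k^42^{-k}$. For each cube $Q$ that meets $W$, choose $w_Q\in Q\cap W$. Choose also a smooth function $0\le b_Q\le1$, supported in $Q$, that equals $1$ at points of $Q$ farther than $2^{-k}$ from $\partial Q$. Put $L_k=(a(e_k)/e_k)^{1/d}$, which is at most $k^2$.

For $4^k\le n<4^{k+1}$, let $h_n$ be the function of Lemma 3 with $\eps=e_k$, $\eta=\eta_k$, and $L=\sqrt n\,2^{-k}L_k$. Define
\begin{equation}\label{eq:design}
\varphi_n(w)=\varphi_0(w)\Bigl\{1+\sum_Qb_Q(w)\,h_n\bigl(\sqrt nJ(w_Q)^{1/2}w\bigr)\Bigr\}.
\end{equation}
For small $n$ take $\varphi_n=\varphi_0$. Then $|\varphi_n/\varphi_0-1|\le C\eta_k\to0$.

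In the coordinate $w$, the lattice of Lemma 3 in the cube $Q$ is
\[
2^{-k}L_kJ(w_Q)^{-1/2}\ZZ^d,
\]
which is the same for all $n$ in the block $4^k\le n<4^{k+1}$. Let $B_k$ be the set of $w\in W$ that are within $Ck^22^{-k}$ of the boundary of their cube, or within $C2^{-k}/K(e_k)$ of its lattice. Then
\[
|B_k|\le Ck^{-2}+C\{K(e_k)L_k\}^{-d}\le Ck^{-2}+C\psi_d(e_k).
\]
By the Borel--Cantelli lemma, almost every $w$ lies in only finitely many $B_k$.

For such $w$ and large $n$, Lemma 2 (ii) applies with $A=2$, $w_*=w_Q$, and $\nu=1+h_n$. Together with Lemma 3 it gives
\[
\Gamma_n(w)\ge2^{-d}\eta_ke_k-O(n^{-1/3})=2e_k'-O(n^{-1/3})\ge\eps_n ,
\]
for both the predictive distribution and the posterior mean. This proves (b). (Q.E.D.)

\subsection{Proof of Theorem 1, Converse}

Assume (c). The functions $\Gamma_n$ are measurable. Hence there is a compact set $E\subset W$ with $|E|>0$ on which $\Gamma_n\ge\eps_n$ for all $n$ beyond a common index.

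Let $n=4^k$ be large, and suppose first that $\eps_n\ge k^{-4}$. Tile $\RR^d$ by closed cubes of side $k^22^{-k}$. Consider a cube $Q$ that meets $E$, and choose $w_*\in E\cap Q$ to define $\Theta$.

Let $\mu$ be any probability measure on $E\cap Q$. Its predictive distribution minimizes $\int R_nd\mu$ among all predictors. Its posterior mean minimizes the integrated quadratic risk with matrix $J(w_*)$, and on $E\cap Q$ this loss agrees with the loss for $J(w)$ up to a factor $1+\tilde O(n^{-1/2})$. In either case of (c), Lemma 2 (i) with $A=3$ therefore gives
\[
\int D_\nu\,d\nu\le-\eps_n+O(n^{-1/3})\le-\eps_n/2
\]
for every probability measure $\nu$ on $E'=\Theta(E\cap Q)$.

For a normal mean in a compact set $E'$ under squared error, the minimax theorem \citep{Wald} states that
\[
\min_v\max_{E'}D_v=\max_\nu\int D_\nu\,d\nu .
\]
So Lemma 4 applies to $E'$ with $\eps=\eps_n/2$ and $r=r_k=c_0/K(\eps_n/2)$.

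We return to the coordinate $w$. The distance from $\Theta w$ to $E'$ is comparable to $2^k\dist(w,E\cap Q)$. Suppose that it is at most $2r_k$. Then either $w$ is within $C2^{-k}$ of $\partial Q$, or $w\in Q$ and $\dist(w,E\cap Q)=\dist(w,E)$. The points of the first kind have measure at most $Ck^{-2}|Q|$. Put $\kappa(s)=s^21_{s\le C}$ and sum the inequality of Lemma 4 over the cubes. The result is
\begin{equation}\label{eq:shell}
\psi_d(\eps_{4^k})\,|E|\le C\int\kappa\Bigl(\frac{2^k\dist(w,E)}{r_k}\Bigr)dw+\frac C{k^2}.
\end{equation}
If $\eps_{4^k}<k^{-4}$, this inequality holds because $\psi_d(\eps)\le\sqrt\eps$.

The sequence $r_k$ is nonincreasing, so $2^k/r_k$ at least doubles at each step. Hence the sum over $k$ of the integrands in eq.(\ref{eq:shell}) is bounded uniformly in $w$. It also vanishes outside a bounded set. Thus $\sum_k\psi_d(\eps_{4^k})<\infty$, which is (a) by condensation. (Q.E.D.)

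\subsection{Proof of Theorem 2}

Extend $\varphi$ by $1$ outside $W$, and suppose that the theorem fails. Then there is a compact set $E\subset W$ with $|E|>0$ on which $\Gamma_n\ge(\log n)^{-\beta}$ beyond a common index. By the theorems of Lebesgue and Egorov, we may also assume that
\begin{equation}\label{eq:leb}
\sup_{x\in E}\ s^{-d}\int_{B(x,s)}|\varphi-\varphi(x)|\to0\qquad(s\to0).
\end{equation}
Let $\rho=\dist(\cdot,E)$. Fix an integer $p>40d(\beta+1)$ and a small $\delta>0$, which is specified in Step 3. For large $k$, put
\[
I=\lfloor(\log_4k)/(10d)\rfloor,\qquad i_j=k+jI\ \ (0\le j\le p),\qquad t_i=16^{-i},\qquad\ell_i=4^{-i}/\delta .
\]

\noindent{\it Step 1: scales with few gaps.} Let $S_k=\{4^{-k}k^{-p-4}\le\rho\le4^{-k}\}$. Each point belongs to $O(\log k_0)$ of the sets $S_k$ with $k_0\le k\le2k_0$. Hence $|S_k|\le k^{-1/2}$ for infinitely many $k$, and we use only such $k$.

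Call $x\in E$ {\it good} if $\rho\le4^{-i_j-3I}$ on $B(x,4^{-i_j+I})$ for every $j\le p$. If this fails for some $j$, then $B(x,2\cdot4^{-i_j+I})$ contains a ball of radius $4^{-i_j-3I}/2$ that lies in $S_k$. By Fubini's theorem, the points of $E$ that are not good have measure at most $C4^{4dI}|S_k|\to0$. So some cube $Q$ of side $\ell_k$ consists of good points in a proportion bounded below independently of $k$. Choose $w_*\in E\cap Q$ and change coordinates linearly so that $J(w_*)$ is the identity. This changes distances by bounded factors.

\vskip2mm\noindent
{\it Step 2: linearization.} Put $m_t=P_t\varphi$ and
\[
N_t=\sqrt t\,|\nabla m_t|\le C,\qquad
H_t(x)=t\Delta m_{2t}(x)=\EE[Z\cdot\sqrt t\,\nabla m_t(x+\sqrt tZ)].
\]
Gaussian kernel bounds give $|H_t|+\sqrt t|\nabla H_t|\le CP_{2t}N_t$.

Let $t=t_i$ with $k\le i\le k+(p+2)I$, and let $x\in E$ be within $Ck4^{-k}$ of $w_*$. Lemma 2 (ii) with $n=1/t$ shows that
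\[
\EE[2Z\cdot v+|v|^2]\le-ck^{-\beta},\qquad v=\sqrt t\,(\nabla m_t/m_t)(x+\sqrt tZ).
\]
By eq.(\ref{eq:leb}), $m_t(x+\sqrt tz)-\varphi(x)$ and $N_t(x+\sqrt tz)$ tend to zero uniformly for $x\in E$ and bounded $z$. They are bounded for all $z$. So the left side equals $2H_t(x)/\varphi(x)+o(1)P_{2t}N_t(x)$. For large $k$ we conclude that
\begin{equation}\label{eq:two}
H_t(x)\le\delta P_{2t}N_t(x),\qquad P_{2t}N_t(x)\ge ck^{-\beta}.
\end{equation}
The first inequality and the gradient bound imply $(H_t)_+\le C\delta P_{4t}N_t$ within distance $\delta\sqrt t$ of such a point $x$.

\vskip2mm\noindent
{\it Step 3: decay of the gradient.} In this step $C$ does not depend on $\delta$. Let $\omega^{(j)}(x)\propto\exp(-|x|/\ell_{i_j})$ be a probability density. Fix a good $x\in Q$ and $j<p$. Put $\pi=\omega^{(j)}(\cdot-x)$ and
\[
y_i=\int\pi N_{t_i}\qquad(i_j\le i\le i_j+2I).
\]
For $s\le4t_{i_j}$ we have $P_s\pi\le C\pi$. Integration by parts gives $|\int\pi H_{t_i}|\le C\delta y_i$. Since $x$ is good, the last bound of Step 2 holds outside a set of $\pi$-mass $O(\exp(-c\delta4^I))$. Using $|H|=2H_+-H$, we obtain
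\[
\int\pi|H_{t_i}|\le C\delta y_i+o(k^{-\beta-2}).
\]
The heat equation gives
\[
\nabla m_{t_{i+1}}=\nabla m_{t_i}-\frac12\int_{t_{i+1}}^{t_i}\nabla P_{s-2t_{i+2}}\Delta m_{2t_{i+2}}\,ds .
\]
Here $s-2t_{i+2}$ is comparable to $t_i$. Hence $y_{i+1}\le\frac14y_i+C\int\pi|H_{t_{i+2}}|$, and so
\[
y_{i+1}\le\tfrac14y_i+C_1\delta\,y_{i+2}+k^{-\beta-2}.
\]
Take $C_1\delta\le1/4$. Then the sequence
\[
\bar y_i=2^{-(i-i_j)}y_{i_j}+C(2C_1\delta)^{i_j+2I-i}+2k^{-\beta-2}
\]
satisfies the reverse inequality and dominates $y_i$ at both ends of the range. The difference $y_i-\bar y_i$ cannot have a positive interior maximum, so $y_i\le\bar y_i$. We fix $\delta$ so small that also $(2C_1\delta)^I\le k^{-\beta-2}$ for large $k$. Then
\begin{equation}\label{eq:decay}
y_{i_{j+1}}\le2^{-I}y_{i_j}+Ck^{-\beta-2}.
\end{equation}

\noindent{\it Step 4: iteration.} Let $N\ge0$ be bounded. On a ball of radius $\ell_{i_j}$, the average of $\omega^{(j+1)}*N$ is at most $C$ times the minimum of $\omega^{(j)}*N$. By Markov's inequality, the set where
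\[
\omega^{(j+1)}*N>2^{I/2}\,\omega^{(j)}*N
\]
therefore fills a proportion $O(2^{-I/2})$ of $Q$. Apply this to $N=N_{t_{i_{j+1}}}$ for each $j<p$, and choose a good $x\in Q$ outside these $p$ sets.

By eq.(\ref{eq:decay}), the numbers $Y_j=(\omega^{(j)}*N_{t_{i_j}})(x)$ satisfy
\[
Y_{j+1}\le2^{-I/2}Y_j+k^{-\beta-1}.
\]
The choice of $p$ gives $Y_p\le3k^{-\beta-1}$. But the second inequality in eq.(\ref{eq:two}) gives $Y_p\ge c\delta^dk^{-\beta}$. This is a contradiction for large $k$. (Q.E.D.)

\subsection{Proof of Theorem 3}

(i) We use a device of Hodges's type. Tile $\RR^d$ by half-open cubes $Q=z_Q+[0,1/\lambda)^d$, and put
\[
\varphi_Q(w)=\varphi_0(w)\exp(-\lambda|w-z_Q|^2/2).
\]
On $Q\cap W$, the gradient of $\log\varphi_Q$ is bounded independently of $\lambda$, and its Hessian is $-\lambda I_d+O(1)$. Hence $\mathcal M(\varphi_Q,w)-\mathcal M(\varphi_0,w)\le C-c\lambda$ there. Fix $\lambda$ so that this is less than $-M$.

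Let $\varphi_n=\varphi_Q$ on the shifted cube $Q-n^{-1/4}(1,\dots,1)$. If $w\in Q\cap W$, the shifted cube contains $B(w,n^{-1/4}/2)$ for all large $n$, even when $w$ lies on a face of $Q$. By Lemma 1, $R_n(\varphi_n,w)=R_n(\varphi_Q,w)+O(n^{-3})$. Now eq.(\ref{eq:W}) proves (i).

\vskip2mm\noindent
(ii) Suppose that such predictors exist. The function $R_n$ is lower semicontinuous, by Fatou's lemma applied to the nonnegative integrand $p_w\log(p_w/\hat p_n)-p_w+\hat p_n$. The function $R_n(\varphi_0,\cdot)$ is continuous, by conditions (2) and (3) and dominated convergence. By Baire's theorem, there is a ball $V=B(w_*,s)\subset W$ in the given open set on which $R_n\le R_n(\varphi_0,\cdot)$ beyond a common index. We may take $s$ as small as we like.

Let $f\ge0$ be smooth with compact support in $V$. Normalize so that $\varphi_01_V$ and $\pi=f^2\varphi_0$ are probability densities. By Fatou's lemma,
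\begin{equation}\label{eq:fatou}
n^2\int\{R_n(\varphi_0,w)-R_n(w)\}\pi(w)dw\to\infty .
\end{equation}
Replacing $R_n(w)$ by $R_n(\pi,w)$ can only increase the integral. By Lemma 1, replacing $\varphi_0$ by $\varphi_01_V$ changes it by $O(n^{-3})$.

Let $\EE$ refer to the joint distribution with prior $\varphi_01_V$, and let $\phi_n=\EE[f^2|X^n]$. The ratio of the two predictive densities at $X_{n+1}$ is $\phi_{n+1}/\phi_n$, as in \citet[Lemma 1]{W15}. After the two replacements, the integral is therefore
\[
\EE[\phi_{n+1}\log(\phi_{n+1}/\phi_n)]\le\EE[(\phi_{n+1}-\phi_n)^2/\phi_n].
\]
Let $\langle\;\rangle$ be the average over two independent posterior draws $w,w'$. Then
\[
\phi_{n+1}-\phi_n=\frac{\bigl\langle\{f(w)^2-f(w')^2\}\{p(X_{n+1}|w)-p(X_{n+1}|w')\}\bigr\rangle}{2\,p(X_{n+1}|X^n)}.
\]
With $\Lambda=\Lambda_{w_*}(X_{n+1})$, the Cauchy--Schwarz inequality gives
\[
(\phi_{n+1}-\phi_n)^2\le C\phi_n\langle|w-w'|^4\rangle\Lambda^2e^{4s\Lambda}.
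\]
Since $p(x|X^n)\le p(x|w_*)e^{s\Lambda_{w_*}(x)}$, the integral is at most $C\,\EE\langle|w-w'|^4\rangle$ when $5s<r_0$.

Finally, let $S_n$ be the sample mean of $\nabla\log p(X_i|w_*)$, and put $m(w)=\EE_wS_n$. The derivative of $m$ at $w_*$ is $J(w_*)$, so $|w-w'|\le C|m(w)-m(w')|$ on $V$ for small $s$. Hence
\[
\EE\langle|w-w'|^4\rangle\le C\,\EE|m(w)-S_n|^4\le C/n^2 .
\]
This contradicts eq.(\ref{eq:fatou}). (Q.E.D.)

\section{Discussions}

\subsection{Role of the Dimension}

The prior in eq.(\ref{eq:design}) lowers the loss on most of the parameter set and raises it in small holes. In units of the standard error, one hole can absorb an amount of loss of order $a(\eps)$. This is the capacity of the hole relative to its surrounding cell. It is of constant order for $d\ge3$ and tends to zero for $d\le2$. A gain $\eps$ thus needs $\eps/a$ holes per unit volume.

When $a$ is small, the prior can undo the Gaussian blur up to a frequency of order $K=\sqrt{\log(1/a)}$. The holes can then be narrower than the standard error by a factor $K$. Their total volume is $\eps/(aK^d)$, which is $\psi_d(\eps)$ up to a constant. Lemma 4 shows that no estimator can use a smaller volume.

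\subsection{Scope of the Results}

The results use the criterion of predictive prior design: the true distribution is fixed and $n$ tends to infinity. The index $n_0(w)$ is not uniform. For a logarithmic margin in prediction, Lemma 2 and Theorem 3 (ii) show that the exceptional null set is dense. Hence there is no conflict with admissibility at a fixed sample size, and we make no claim about the size of the benefit in small samples. The results concern the average generalization loss, not the random one.

Two questions remain open. Theorem 2 excludes logarithmic margins for a fixed prior but does not give the best rate for a fixed rough prior. Section 4.1 attains $(\log n)^{-3}$ by minimizing CV or WAIC, but we have not shown that selection from a natural family of priors reaches the threshold of Theorem 1.

\section{Conclusion}

For regular models that contain the true distribution, one series decides how far prior design, or any other method, can lower the average generalization loss below $d/(2n)$ at almost every true parameter. The same series gives a sharp form of Le Cam's theorem for quadratic risk with a vanishing margin. The corresponding limit along the strata of a singular model is left for future work.

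\begin{thebibliography}{99}
\bibitem[Bahadur(1964)]{Bahadur} R. R. Bahadur. On Fisher's bound for asymptotic variances. {\it Ann. Math. Statist.}, 35:1545--1552, 1964.
\bibitem[Barron and Hengartner(1998)]{BH} A. Barron and N. Hengartner. Information theory and superefficiency. {\it Ann. Statist.}, 26:1800--1825, 1998.
\bibitem[Bickel(1981)]{Bickel} P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. {\it Ann. Statist.}, 9:1301--1309, 1981.
\bibitem[Brown(1971)]{Brown} L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. {\it Ann. Math. Statist.}, 42:855--903, 1971.
\bibitem[Brown et al.(1997)]{BLZ} L. D. Brown, M. G. Low, and L. H. Zhao. Superefficiency in nonparametric function estimation. {\it Ann. Statist.}, 25:2607--2625, 1997.
\bibitem[Cohn and Elkies(2003)]{CE} H. Cohn and N. Elkies. New upper bounds on sphere packings I. {\it Ann. of Math.}, 157:689--714, 2003.
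\bibitem[Gill and Levit(1995)]{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli}, 1:59--79, 1995.
\bibitem[Hartigan(1998)]{Hartigan} J. A. Hartigan. The maximum likelihood prior. {\it Ann. Statist.}, 26:2083--2103, 1998.
\bibitem[Komaki(2006)]{Komaki} F. Komaki. Shrinkage priors for Bayesian prediction. {\it Ann. Statist.}, 34:808--819, 2006.
\bibitem[Le Cam(1953)]{LeCam} L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. {\it Univ. California Publ. Statist.}, 1:277--330, 1953.
\bibitem[Levit(1985)]{Levit} B. Ya. Levit. Second-order asymptotic optimality and positive solutions of Schr\"odinger's equation. {\it Theory Probab. Appl.}, 30:333--363, 1985.
\bibitem[Rauch and Taylor(1975)]{RT} J. Rauch and M. Taylor. Potential and scattering theory on wildly perturbed domains. {\it J. Funct. Anal.}, 18:27--59, 1975.
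\bibitem[Rissanen(1984)]{Rissanen} J. Rissanen. Universal coding, information, prediction, and estimation. {\it IEEE Trans. Inform. Theory}, 30:629--636, 1984.
\bibitem[Stein(1981)]{Stein} C. Stein. Estimation of the mean of a multivariate normal distribution. {\it Ann. Statist.}, 9:1135--1151, 1981.
\bibitem[Vovk(2009)]{Vovk} V. Vovk. Superefficiency from the vantage point of computability. {\it Statist. Sci.}, 24:73--86, 2009.
\bibitem[Wald(1950)]{Wald} A. Wald. {\it Statistical Decision Functions}. Wiley, 1950.
\bibitem[Watanabe(2010)]{W10} S. Watanabe. Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. {\it J. Mach. Learn. Res.}, 11:3571--3594, 2010.
\bibitem[Watanabe(2015)]{W15} S. Watanabe. Bayesian cross validation and WAIC for predictive prior design in regular asymptotic theory. arXiv:1503.07970, 2015.
\bibitem[Watanabe(2023)]{W23} S. Watanabe. Mathematical theory of Bayesian statistics for unknown information source. {\it Phil. Trans. R. Soc. A}, 381:20220151, 2023.
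\end{thebibliography}

\end{document}
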